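# The matrix–vector complexity of reduced rank operator regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced rank operator regression fits an operator of rank $r$ between two reproducing kernel Hilbert spaces by minimizing an empirical risk with Tikhonov parameter $\gamma$. We determine, up to logarithmic factors, how many products with the kernel matrices are needed to come within a factor $1+\varepsilon$ of the optimal risk. For small $\varepsilon$, the answer is explicit for every prescribed decay of the input spectrum. For bounded kernels and small $\gamma$, it is $r^{2/3}\varepsilon^{-2/9}\gamma^{-1/3}$ products with the input kernel matrix and $r\varepsilon^{-1/3}$ products with the output kernel matrix. The lower bounds hold for all adaptive randomized algorithms, primal or dual. They show that the cost of the linear systems and the cost of the eigenvalue problem necessarily multiply. They also give the tight bound $\Omega(r\sqrt{\kappa/\varepsilon})$ for generalized eigenvalue problems with condition number $\kappa$. The main tool is a query inequality for determinant-weighted random unitary matrices, which follows from the branching rule of the unitary group.

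## 1. Introduction

Let $\phi:\mathcal X\to\mathcal H$ and $\psi:\mathcal Y\to\mathcal G$ be feature maps into real Hilbert spaces, and let $(x_i,y_i)_{i\in[n]}$ be data. Reduced rank operator regression [12, 15, 17] is the problem

$$
\mathcal R_*:=\min_{\operatorname{rank}(\mathsf A)\le r}\mathcal R(\mathsf A),\qquad 
\mathcal R(\mathsf A):=\frac1n\sum_{i=1}^n\|\psi(y_i)-\mathsf A\phi(x_i)\|^2+\gamma\|\mathsf A\|_{\rm HS}^2 .
\tag{1.1}
$$

Its solution is given by a generalized eigenvalue problem (GEP) in the input and output kernel matrices $K$ and $L$. Turri, Kostic, Novelli and Pontil [23] replaced the Arnoldi method for this GEP by a randomized scheme, R$^4$, whose main expense is a sequence of linear systems in $K+\gamma I$. They closed by asking how far the cost of reduced rank regression can be lowered without losing generalization.

We answer the optimization part of this question, in their fixed-design setting, with cost measured in matrix–vector products. Suppose that the eigenvalues of $K$ satisfy $\lambda_j(K)\le\mu_j$ for a given sequence $\mu_1\ge\dots\ge\mu_n\ge\mu_{n+1}:=0$. Nothing is assumed about the outputs or about spectral gaps. For $r\in[n]$ and $\varepsilon\in(0,1)$, define

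$$
N:=\min\Big\{k\in\{r,\dots,n\}:\ \varepsilon k^3\ge r^3\min\{1,\mu_{k+1}/\gamma\}\Big\},\qquad
Q:=\min_{N\le j\le n}\Big\{j+N\sqrt{\mu_{j+1}/\gamma}\Big\}.
\tag{1.2}
$$

Theorem 4.2 shows that $\widetilde O(Q)$ products with $K$ and $\widetilde O(N)$ products with $L$ suffice to reach risk $(1+\varepsilon)\mathcal R_*$. Our main result, Theorem 5.6, shows that $\Omega(Q)$ and $\Omega(N)$ products are necessary whenever $N/r$ exceeds an absolute constant. For small $\varepsilon$ and $\gamma$ and large $n$, one has $N\asymp r\varepsilon^{-1/3}$ and the following values of $Q$.

| Assumption on the inputs | Products with $K$, necessary and sufficient up to logarithms |
|---|---|
| $\lambda_1(K)\le1$ | $r\,\varepsilon^{-1/3}\gamma^{-1/2}$ |
| kernel bounded by $1$ | $r^{2/3}\varepsilon^{-2/9}\gamma^{-1/3}$ |
| $\lambda_j(K)\le j^{-b}$ | $(r^2\varepsilon^{-2/3}\gamma^{-1})^{1/(2+b)}$ |

The quantity $Q$ is the cost of solving $N$ ridge systems with one shared preconditioner of rank about $j$. So the nested structure of R$^4$, with linear solves inside an eigensolver, is optimal once both loops are accelerated. No single-loop or inverse-free method can do better in this model by more than logarithmic factors.

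### Related work

Sketched estimators for operator regression are analyzed statistically in [8, 16]. For GEPs with condition number $\kappa$, Allen-Zhu and Li [1], improving on [10], reach relative eigenvalue accuracy $\varepsilon$ with $\widetilde O(r\sqrt{\kappa/\varepsilon})$ products.

Our algorithm combines known ideas: Nyström preconditioning [9], block Krylov iteration [18], and the use of two block sizes, due to Bakshi, Clarkson and Woodruff [2]. Krylov iteration with inexact solves was used for operator norm regression in [13].

Matrix–vector lower bounds are known for principal components [20], linear systems [5, 7, 19] and low-rank approximation [2, 3, 24]. The closest result is that of Zhang et al. [24], who prove that low-rank approximation in the Frobenius norm needs $\Omega(r\varepsilon^{-1/3})$ products. Our bound on *output* products is essentially theirs, with a different proof. These works treat linear systems and eigenvalue problems separately, so for (1.1) their bounds can at best be added. To our knowledge, no lower bound in which the two costs multiply was known, for (1.1) or for GEPs.

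Our proof follows the hidden random matrix method of [5, 20]. Haar matrices were used in this way, for one-sided queries, by Dereziński, Epperly and Meyer [7]. Our determinant weights generalize the Hua–Pickrell measures [4], and the matrix $\Theta$ in Section 5.2 is a characteristic function in the sense of [21]. The new ingredients are the query inequality (Lemma 5.1) and a hard instance that absorbs the Tikhonov term exactly. The dimension of that instance is proportional to its query complexity, which is what allows arbitrary spectral decay.

### Structure of the paper

Section 2 specifies the model and collects known facts. Section 3 describes the algorithm and Section 4 bounds its error. Section 5 proves the lower bounds.

### Notation

Operators are set in sans-serif type. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order and are padded with zeros. The Ritz values of an operator or pencil on a subspace are the eigenvalues of its compression to that subspace. The letters $c,C$ denote positive absolute constants that may change from line to line. We put $\kappa:=1+\mu_1/\gamma$ and $\Lambda:=\log(2n\kappa/\varepsilon)$.

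## 2. Background and preliminaries

As in [23], the sampling operators $\mathsf S:\mathcal H\to\mathbb R^n$ and $\mathsf Z:\mathcal G\to\mathbb R^n$ are

$$
\mathsf Sf=n^{-1/2}[\langle f,\phi(x_i)\rangle]_{i\in[n]},\qquad \mathsf Zg=n^{-1/2}[\langle g,\psi(y_i)\rangle]_{i\in[n]}.
$$

Set $K=\mathsf S\mathsf S^*$, $L=\mathsf Z\mathsf Z^*$, $\mathsf T=\mathsf S^*\mathsf Z$, $K_\gamma=K+\gamma I$ and $\mathsf C_\gamma=\mathsf S^*\mathsf S+\gamma\mathsf I$. With $\mathsf B=\mathsf C_\gamma^{-1/2}\mathsf T$, completing the square gives

$$
\mathcal R(\mathsf A)=\operatorname{tr}L-\|\mathsf B\|_{\rm HS}^2+\|\mathsf A\mathsf C_\gamma^{1/2}-\mathsf B^*\|_{\rm HS}^2 .
$$

The next statements follow from this identity by the Eckart–Young and Pythagorean theorems; see [15, 23].

**Proposition 2.1.**

1. $\mathcal R_*=\operatorname{tr}L-\sum_{i\le r}\sigma_i^2$. Here the $\sigma_i^2$ are the leading eigenvalues of the pencil $(\mathsf T\mathsf T^*,\mathsf C_\gamma)$, and also of $\mathsf B^*\mathsf B=\mathsf Z^*KK_\gamma^{-1}\mathsf Z$.
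2. If $\mathsf P$ is an orthogonal projector on $\mathcal G$ and $\mathsf A=\mathsf P\mathsf A$, then
$$
\mathcal R(\mathsf A)=\operatorname{tr}L-\operatorname{tr}(\mathsf P\mathsf B^*\mathsf B)+\|(\mathsf A-\mathsf P\mathsf Z^*K_\gamma^{-1}\mathsf S)\mathsf C_\gamma^{1/2}\|_{\rm HS}^2 .
$$
3. If $\operatorname{Im}(\mathsf A^*)$ lies in an $r$-dimensional subspace $\mathcal W$, then $\mathcal R(\mathsf A)\ge\operatorname{tr}L-\sum_{i\le r}\nu_i$, where the $\nu_i$ are the Ritz values of $(\mathsf T\mathsf T^*,\mathsf C_\gamma)$ on $\mathcal W$.

**The model.** An *input product* applies $\mathsf S$ or $\mathsf S^*$ to one vector. An *output product* applies $\mathsf Z$ or $\mathsf Z^*$ to one vector. A product with $K$, $L$, $\mathsf C_\gamma$ or $\mathsf T$ costs two of these, so both primal and dual methods are covered. Products may be chosen adaptively and at random. Arithmetic is exact, and all other computation is free.

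An *$\varepsilon$-solver* returns an operator $\mathsf A$ of rank at most $r$ such that $\mathcal R(\mathsf A)\le(1+\varepsilon)\mathcal R_*$ with probability at least $2/3$, on every dataset with $\lambda_j(K)\le\mu_j$ for all $j$. It may return $\mathsf A$ explicitly or in the dual form $\mathsf Z^*\widehat U\widehat V^\top\mathsf S$ with $\widehat U,\widehat V\in\mathbb R^{n\times r}$. The dual form becomes explicit after $r$ more products of each kind.

We use three standard facts.

**Fact 1** ([11, Theorem 1.2]). Let $2\le k\le n/2$ and let $\Omega\in\mathbb R^{n\times2k}$ be standard Gaussian. If $W$ is an orthonormal basis of $\operatorname{Im}(K^{2p+1}\Omega)$, then

$$
\mathbb E\|(I-WW^\top)K\|\le\big(1+4\sqrt{2n/(k-1)}\big)^{1/(2p+1)}\lambda_{k+1}(K).
$$

**Fact 2.** Let $\mathcal W(t,s)$ be the law of $GG^*$, where $G$ is a $t\times(t+s)$ standard complex Gaussian matrix. Its density is proportional to $(\det\Xi)^se^{-\operatorname{tr}\Xi}$. If $\Xi\sim\mathcal W(t,s)$, then the inverse of the compression of $\Xi^{-1}$ to a fixed $t'$-dimensional subspace has law $\mathcal W(t',s)$. For $s\ge2$ one has [22, Lemma 2.10]

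$$
\mathbb E\operatorname{tr}\Xi^{-1}=\frac ts,\qquad \mathbb E\operatorname{tr}\Xi^{-2}=\frac{t(t+s)}{s^3-s}.
$$

**Fact 3** (Casimir eigenvalues and Weyl's branching rule; see [6, 14]). In a finite-dimensional unitary representation of $\mathrm U(t)$, let $\mathsf L_{ij}$ represent the matrix unit $e_ie_j^*$. Then $\mathsf L_{ij}^*=\mathsf L_{ji}$. On the irreducible representation with highest weight $\lambda_1\ge\dots\ge\lambda_t$, the operator $\sum_{i,j}\mathsf L_{ji}\mathsf L_{ij}$ acts as the scalar

$$
\sum_i\lambda_i(\lambda_i+t+1-2i).
$$

The restriction of this representation to $\mathrm U(t-1)$ is the sum of the irreducible representations whose highest weights $\lambda'$ satisfy $\lambda_i\ge\lambda'_i\ge\lambda_{i+1}$.

## 3. Preconditioned Krylov reduced rank regression

The algorithm uses only products with $K$ and $L$, so $\mathcal H$ and $\mathcal G$ may be infinite-dimensional. Let $j$ attain the minimum that defines $Q$, and put $\delta_0:=\varepsilon/(8r\kappa)$.

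**(1) A shared preconditioner.** Take $W$ from Fact 1 with $k=j+1$ and $p=\lceil\log 2n\rceil$, and form $\widehat K=KW(W^\top KW)^\dagger W^\top K$. If $2j+2>n$, read $K$ entirely and set $\widehat K=K$. Since

$$
x^\top(K-\widehat K)x=\min_y\,(x-Wy)^\top K(x-Wy),
$$

we have $0\preceq K-\widehat K\preceq\|(I-WW^\top)K\|\,I$. By Markov's inequality, with probability at least $0.9$,

$$
\widehat K_\gamma\preceq K_\gamma\preceq\kappa'\widehat K_\gamma,\qquad \widehat K_\gamma:=\widehat K+\gamma I,\quad\kappa':=1+C\mu_{j+1}/\gamma .
$$

This step uses $O(j\Lambda)$ products with $K$.

**(2) A fixed approximate inverse.** Chebyshev approximation gives a polynomial $\pi$ of degree $O(\sqrt{\kappa'}\Lambda)$ with $1-\delta_0\le t\pi(t)\le1$ on $[1,\kappa']$. The matrix $R:=\pi(\widehat K_\gamma^{-1}K_\gamma)\widehat K_\gamma^{-1}$ is symmetric, and on the event of step (1),

$$
(1-\delta_0)K_\gamma^{-1}\preceq R\preceq K_\gamma^{-1}.
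\tag{3.1}
$$

Each application of $R$ uses $O(\sqrt{\kappa'}\Lambda)$ products with $K$.

**(3) A symmetric surrogate.** Put $\mathsf F:=\mathsf Z^*(I-\gamma R)\mathsf Z$. Then (3.1) gives

$$
\mathsf B^*\mathsf B\preceq\mathsf F\preceq\mathsf B^*\mathsf B+\delta_0\mathsf Z^*\mathsf Z,\qquad \mathsf F\preceq\mathsf Z^*\mathsf Z.
\tag{3.2}
$$

We store a vector $\mathsf Z^*u$ through $u\in\mathbb R^n$. Inner products are then $u^\top Lu'$, and $\mathsf F$ acts as $u\mapsto(I-\gamma R)Lu$.

**(4) Two Krylov spaces.** For a standard Gaussian $\Omega\in\mathbb R^{n\times(k+2)}$, let

$$
\mathcal K(k,p):=\sum_{i=0}^p\operatorname{Im}(\mathsf F^i\mathsf Z^*\Omega).
$$

We use one narrow and deep space, and one wide and shallow space.

> **Algorithm 3.1.**
> 1. Construct $R$ as in steps (1) and (2).
> 2. Form $\mathcal K=\mathcal K(r,\lceil C\Lambda N/r\rceil)+\mathcal K(r+2N-1,\lceil C\Lambda\rceil)$.
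> 3. Compute the $r$ leading orthonormal Ritz vectors $\mathsf Z^*\widehat U$ of $\mathsf F$ on $\mathcal K$, or all of them if $\dim\mathcal K<r$.
> 4. Return $\widehat{\mathsf A}=\mathsf Z^*\widehat U(RL\widehat U)^\top\mathsf S$.

## 4. Error bounds

We first adapt the block Krylov analysis of [18] to the starting block $\mathsf Z^*\Omega$, which is not isotropic in $\mathcal G$.

**Lemma 4.1.** Let $0\preceq\mathsf F\preceq\mathsf Z^*\mathsf Z$ have eigenvalues $\lambda_i$. Let $\delta\in(0,1]$, $\beta_0>0$ and $p\ge C\delta^{-1/2}\log(2+k\operatorname{tr}L/\beta_0)$. With probability at least $0.9$, the Ritz values $\nu_i$ of $\mathsf F$ on any subspace containing $\mathcal K(k,p)$ satisfy, for all $i\le k$,

$$
\lambda_i-\nu_i\le2\beta_0+\delta\lambda_i,\qquad\text{and}\qquad \lambda_i-\nu_i\le2\beta_0\ \text{ if }\ \lambda_i\ge(1+\delta)\lambda_{k+1}.
$$

*Proof.* Only indices with $\lambda_i>2\beta_0$ need an argument. Let $k'$ be the number of $i\le k$ with $\lambda_i>\beta_0$. Let $\Omega_1$ hold the coordinates of $\mathsf Z^*\Omega$ along the first $k'$ eigenvectors of $\mathsf F$. Its columns are independent Gaussian vectors with covariance at least $\beta_0I$, because $\mathsf Z^*\mathsf Z\succeq\mathsf F$. Hence $\mathbb E\|\Omega_1^\dagger\|_F^2\le k/\beta_0$. Also $\mathbb E\|\mathsf Z^*\Omega\|_{\rm HS}^2=(k+2)\operatorname{tr}L$. So, with probability at least $0.9$,

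$$
\|\mathsf Z^*\Omega\Omega_1^\dagger\|^2\le\omega:=400k(k+2)\operatorname{tr}L/\beta_0 .
$$

Fix $i\le k$ with $\lambda_i>2\beta_0$. Put $\beta=\lambda_i/(1+\delta)>\beta_0$ and $\varphi(t)=T_p(2t/\beta-1)$, where $T_p$ is the Chebyshev polynomial. Then $|\varphi|\le1$ on $[0,\beta]$ and $\varphi$ increases on $[\beta,\infty)$. The choice of $p$ gives $\varphi(\lambda_i)^2\ge\omega\operatorname{tr}L/\beta_0$.

Consider the vectors $g=\varphi(\mathsf F)\mathsf Z^*\Omega\Omega_1^\dagger z$ with $z$ supported on the first $i$ coordinates. They form an $i$-dimensional subspace of $\mathcal K(k,p)$. Each satisfies $\|g\|\ge\varphi(\lambda_i)\|z\|$ and has no component along eigenvectors $i+1,\dots,k'$. Its component along eigenvalues at most $\beta$ has squared norm at most $\omega\|z\|^2\le\beta_0\|g\|^2/\operatorname{tr}L$.

Since $\lambda_i\le\operatorname{tr}L$, the Rayleigh quotient of $g$ is at least $\beta-\beta_0$. If $\beta\ge\lambda_{k+1}$, every eigenvalue of index above $k'$ is at most $\beta$, and the quotient is at least $\lambda_i-\beta_0$. The min–max principle finishes the proof. ∎

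**Theorem 4.2.** Algorithm 3.1 is an $\varepsilon$-solver. It uses $O(Q\Lambda^2)$ products with $K$ and $O(N\Lambda)$ products with $L$.

*Proof.* The algorithm applies $L$ and $R$ to $O(N\Lambda)$ vectors. The number of products with $K$ is therefore $O(j\Lambda+N\sqrt{\kappa'}\Lambda^2)$, which is $O(Q\Lambda^2)$ because $j\ge N$.

Assume $L\ne0$ and (3.1). Proposition 2.1(1) gives

$$
\mathcal R_*\ge\gamma\operatorname{tr}(LK_\gamma^{-1})\ge\operatorname{tr}L/\kappa,\qquad \mathcal R_*\ge\sum_{i>r}\lambda_i(L)\ge N\lambda_{r+N}(L).
$$

By Weyl's inequality for products and the definition of $N$,

$$
\sigma_{r+2N}^2\le\lambda_{N+1}(KK_\gamma^{-1})\,\lambda_{r+N}(L)\le\frac{\varepsilon N^3}{r^3}\cdot\frac{\mathcal R_*}N=:\beta_* .
$$

Since $\delta_0\operatorname{tr}L\le\varepsilon\mathcal R_*/(8r)\le\beta_*$, (3.2) yields $\lambda_{r+2N}(\mathsf F)\le2\beta_*$.

Apply Lemma 4.1 with $\beta_0=\varepsilon\mathcal R_*/(16r)$ to both Krylov spaces. Use $\delta=r^2/(32N^2)$ for the narrow space and $\delta=1$ for the wide one. Fix $i\le r$.

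- If $\lambda_i(\mathsf F)\ge4\beta_*$, the wide space gives $\lambda_i(\mathsf F)-\nu_i\le2\beta_0$.
- Otherwise, the narrow space gives $\lambda_i(\mathsf F)-\nu_i\le2\beta_0+\varepsilon\mathcal R_*/(8r)$.

The projector $\mathsf P$ onto the computed Ritz vectors therefore satisfies

$$
\operatorname{tr}(\mathsf P\mathsf B^*\mathsf B)\ge\sum_{i\le r}\nu_i-\delta_0\operatorname{tr}L\ge\sum_{i\le r}\sigma_i^2-\tfrac38\varepsilon\mathcal R_* .
$$

Finally, $\widehat{\mathsf A}=\mathsf P\mathsf Z^*R\mathsf S$ and $\mathsf S\mathsf C_\gamma\mathsf S^*\preceq K_\gamma^2$. So the last term in Proposition 2.1(2) is at most

$$
\|K_\gamma(R-K_\gamma^{-1})\|^2\operatorname{tr}L\le\kappa\delta_0^2\operatorname{tr}L\le\varepsilon\mathcal R_*/64 .
$$

The three events used hold together with probability at least $0.7$. ∎

## 5. Lower bounds

We first show that small singular vectors of certain random matrices are hard to find. We then construct such a matrix with $r$ very small singular values. Finally, we build regression problems whose approximate solutions reveal the corresponding vectors.

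Throughout, $\mathbb C^m$ is identified with $\mathbb R^{2m}$. Complex adjoints then become real transposes, so all the regression problems below are real.

### 5.1. A query inequality

Let $V,B\in\mathbb C^{d\times m}$ have orthonormal columns, let $D\in\mathbb C^{m\times m}$, and let $1\le s\le d$ be an integer. For $U\in\mathrm U(d)$, put

$$
M=V^*UB-D,\qquad H=BM^{-1}V^*U,\qquad H'=UHU^*.
$$

Assume that $\det M$ does not vanish identically. Draw $U$ with density proportional to $|\det M|^{2s}$ with respect to Haar measure.

A *query* returns $Uv$ or $U^*u$ for a chosen vector. The *explored space* is the complex span of all these vectors $v$ and $U^*u$.

**Lemma 5.1.** Suppose that an adaptive randomized procedure makes at most $q$ queries. Let $P$ project onto the orthogonal complement of its explored space. Then

$$
\mathbb E\big[\|H\|_F^2-\|PHP\|_F^2\big]\le4qd/s .
$$

*Proof.* All expectations are finite because $|\det M|^2\|M^{-1}\|_F^2$ is bounded. Fix the random seed. It suffices to show that, given the past, one query lowers $\|PHP\|_F^2$ by at most $4d/s$ in expectation.

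Let $\mathcal N=\operatorname{Im}P$ have dimension $t$, and let $U_0$ be a unitary matrix consistent with the past answers. Write $U=U_0(I\oplus W)$ with $W\in\mathrm U(\mathcal N)$.

Under Haar measure, $W$ is conditionally Haar. This follows by induction: a Haar matrix conditioned on $Wv$, or on $W^*u$, is uniform among the unitary matrices that give the same answer. By Bayes' rule, under our law $W$ has conditional density $|f|^2/\|f\|^2$, where

$$
f(W)=\det\big(V^*U_0(I\oplus W)B-D\big)^s
$$

and the norm is that of $L^2(\mathrm U(t))$.

Suppose that the next query asks for $Uv$. If $v$ is already explored, nothing changes. Otherwise we may assume that $v=e_t$, where $e_1,\dots,e_t$ is an orthonormal basis of $\mathcal N$.

Consider the polynomials in the entries of $W$ that have degree at most $s$ along every line with a rank-one direction. They form a finite-dimensional space that contains $f$ and is invariant under right multiplication by $\mathrm U(t)$. The weights of this representation are vectors of column degrees, so their entries lie in $\{0,\dots,s\}$. By Jacobi's formula,

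$$
\mathsf L_{ij}f(W)=\frac{d}{d\tau}f\big(W(I+\tau e_ie_j^*)\big)\Big|_{\tau=0}=s\,H_{ji}\,f(W).
$$

The expected decrease of $\|PHP\|_F^2$ therefore equals

$$
\frac1{s^2\|f\|^2}\Big(\sum_{i,j\le t}\|\mathsf L_{ij}f\|^2-\sum_{i,j\le t-1}\|\mathsf L_{ij}f\|^2\Big).
$$

The bracket is the quadratic form of the difference of the Casimir operators of $\mathrm U(t)$ and $\mathrm U(t-1)$. By Fact 3, with $\lambda'_t:=0$, the eigenvalues of this difference are

$$
\sum_{i=1}^t\Big[(\lambda_i-\lambda_i')(\lambda_i+\lambda_i'+t-2i)+\lambda_i\Big].
$$

Here $0\le\lambda_i'\le\lambda_i\le s$, and interlacing gives $\sum_i(\lambda_i-\lambda_i')\le\lambda_1\le s$. Each eigenvalue is thus at most $s(2s+t)+ts\le4sd$, as required.

For a query $U^*u$, note that $\|PHP\|_F$ is the norm of the compression of $H'$ to the known space $U\mathcal N$. We may assume that $u$ lies in this space, and the query removes $u$ from it. Write $U=(I\oplus W)U_0$ with $W\in\mathrm U(U\mathcal N)$. The derivatives of $(\det M)^s$ under left multiplication are $sH'_{ji}(\det M)^s$. The same argument applies with rows in place of columns. ∎

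Call a real subspace of $\mathbb C^m$ a *$(k,\eta)$-witness* if it contains a subspace of real dimension at least $k$ on which $\|Mx\|^2\le\eta\|x\|^2$.

**Corollary 5.2.** Suppose that a procedure makes at most $q$ queries and returns a subspace of real dimension $r$. This subspace is a $(k,\eta)$-witness with probability at most $8(q+r)d\eta/(sk)$.

*Proof.* Make $r$ more queries, so that $Bx$ is explored for every $x$ in the returned subspace. Then $(I-P)BM^{-1}$ maps $Mx$ to $Bx$. For a witness, this map has at least $k$ singular values that are at least $\eta^{-1/2}$, when viewed as a real operator. Passing to the real operator doubles the squared Frobenius norm, so

$$
\|H\|_F^2-\|PHP\|_F^2\ge\|(I-P)H\|_F^2=\|(I-P)BM^{-1}\|_F^2\ge\frac k{2\eta}.
$$

Apply Lemma 5.1 and Markov's inequality. ∎

### 5.2. The hard ensemble

The following lemma fixes the exponent $s$.

**Lemma 5.3.** There is an absolute integer $s_0\ge2$ with the following property. If $s=s_0r\le t$ and $\Xi\sim\mathcal W(t,s)$, then $\lambda_r(\Xi^{-1})\ge ct/r^2$ with probability at least $0.9$.

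*Proof.* Let $y_j=\lambda_j(\Xi^{-1})$ and $k=12800s$. Each of the following bounds fails with probability at most $1/40$, by Fact 2 and Markov's inequality.

- $\sum_jy_j\ge t/(80s)$. Indeed, each $1/(\Xi^{-1})_{ii}$ has mean $s+1\le2s$, and $\operatorname{tr}\Xi^{-1}\ge t^2/\sum_i\big(1/(\Xi^{-1})_{ii}\big)$.
- $\sum_{j>k}y_j\le t/(320s)$. If $k<t$, interlacing bounds this sum by the trace of the inverse of a principal submatrix of $\Xi$ of order $t-k$. That trace has mean $(t-k)/(s+k)$.
- $\sum_jy_j^2\le107\,t^2/s^3$.

For large $s_0$, the third bound and Cauchy–Schwarz give $\sum_{j\le r}y_j\le t/(320s)$. Hence $ky_r\ge\sum_{r<j\le k}y_j\ge t/(160s)$. ∎

Fix $h\in(0,1]$ and an even integer $\ell\ge C_1r$. The absolute constant $C_1\ge2s_0$ is chosen last, and no other constant in Propositions 5.4 and 5.5 depends on it. Put

$$
\theta=1+h,\qquad a=10^6,\qquad d=\lceil a\ell/h\rceil,\qquad m=d-\ell,\qquad s=s_0r.
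$$

Split $\mathbb C^d=\mathcal E_0\oplus\mathcal E_1\oplus\mathcal I$ into coordinate subspaces of dimensions $\ell$, $\ell$ and $d-2\ell$. Let $\mathcal E=\mathcal E_0\oplus\mathcal E_1$, and let $\Pi$ project onto $\mathcal I$. Denote by $V_0$, $V$, $E$, $J$ the inclusions of $\mathcal E_0$, $\mathcal E_1\oplus\mathcal I$, $\mathcal E$, $\mathcal I$, respectively.

Draw $U\in\mathrm U(d)$ and $\Gamma:\mathbb C^\ell\to\mathcal E$ with joint density proportional to

$$
\big|\det\big(V^*(U-\theta\Pi)[\,\Gamma\ \ J\,]\big)\big|^{2s}
\tag{5.1}
$$

with respect to the product of Haar measure and standard complex Gaussian measure. Set

$$
B=[\,\Gamma(\Gamma^*\Gamma)^{-1/2}\ \ J\,],\qquad M=V^*(U-\theta\Pi)B .
$$

Given $\Gamma$, this is the setting of Section 5.1. For $x\in\mathbb C^m$, let $x_\circ$ denote its first $\ell$ coordinates, so that $\|x_\circ\|=\|(I-\Pi)Bx\|$.

The reason for using a unitary matrix is the following identity, valid for all $v\in\mathbb C^d$:

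$$
\theta\|V^*(U-\Pi)v\|^2+h\|V_0^*Uv\|^2+h^2\|v\|^2=\|V^*(U-\theta\Pi)v\|^2+\theta h\|(I-\Pi)v\|^2 .
\tag{5.2}
$$

To check it, note that the cross terms cancel in

$$
\|V^*(U-\theta\Pi)v\|^2-\theta\|V^*(U-\Pi)v\|^2=h\big(\theta\|\Pi v\|^2-\|V^*Uv\|^2\big),
$$

and that $\|V^*Uv\|^2=\|v\|^2-\|V_0^*Uv\|^2$. The term $h^2\|v\|^2$ in (5.2) will supply the Tikhonov penalty.

**Proposition 5.4.** There is an absolute constant $\alpha\ge1$ such that, with probability at least $1/2$, some subspace $\mathcal T\subset\mathbb C^m$ of complex dimension $r$ satisfies

$$
\|Mx\|^2\le\alpha(hr/\ell)^2\|x\|^2,\qquad\theta h\|x_\circ\|^2\le\alpha h^2\|x\|^2\qquad\text{for all }x\in\mathcal T.
\tag{5.3}
$$

*Proof.* **Step 1: a transfer matrix.** For $e\in\mathcal E$, put $b(e)=(I-\theta^{-1}\Pi U)^{-1}e$. Then $(I-\Pi)b(e)=e$ and $\Pi Ub(e)=\theta\Pi b(e)$. Hence

$$
\Theta e:=(U-\theta\Pi)b(e)=(I-\Pi)Ub(e)\in\mathcal E .
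$$

Since $U$ is unitary, $(\theta^2-1)\|\Pi b(e)\|^2=\|e\|^2-\|\Theta e\|^2$. Thus $\|\Theta\|\le1$, and $2h\le\theta^2-1\le3h$ gives

$$
\frac{\|e\|^2-\|\Theta e\|^2}{3h}\le\|b(e)\|^2\le\frac{2\|e\|^2}h .
\tag{5.4}
$$

Define $b'$ in the same way from $U^*$. Evaluating $\langle b'(e'),(U-\theta\Pi)b(e)\rangle$ in two ways shows that $(U^*-\theta\Pi)b'(e')=\Theta^*e'$. So (5.4) also holds for $b'$ and $\Theta^*$.

**Step 2: $\mathbb E\|\Theta\|_F^2\le\ell/40$.** Condition on $\Gamma$. Let $\Phi=(I-\theta^{-1}U\Pi)^{-1}$ and $Y=\Phi UE$. The columns of $Y$ are the vectors $Ub(e_i)$ for $i\le2\ell$. Hence $\Theta=E^*Y$ and $\|Y\|_F^2\le4\ell/h$.

For skew-Hermitian $X$, let $\partial_X$ be the derivative along $U\mapsto e^{\tau X}U$, and extend it complex-linearly in $X$. With $\varrho=|\det M|^{2s}$,

$$
\partial_XY=\Phi XY,\qquad\partial_XY^*=-Y^*X\Phi^*,\qquad\partial_X\varrho=s\varrho\operatorname{tr}\big((H'-H'^*)X\big).
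$$

The Haar integral of $\partial_X[(YY^*)_{ji}\,\varrho]$ vanishes. Take $X=e_je_i^*$ and sum over $i\le2\ell$ and $j\le d$. Since $\Phi e_i=e_i$ for $i\le2\ell$, we obtain

$$
\mathbb E\big[\operatorname{tr}\Phi\,\|\Theta\|_F^2\big]=2\ell\,\mathbb E\|Y\|_F^2-s\,\mathbb E\operatorname{tr}\big(E^*(H'-H'^*)Y\Theta^*\big).
$$

The eigenvalues of $\theta^{-1}U\Pi$ lie in the open unit disk, so $\operatorname{Re}\operatorname{tr}\Phi\ge d/2$. Lemma 5.1, applied to the $2\ell$ queries $U^*e_i$, gives

$$
\mathbb E\big[\|H'\|_F^2-\|\Pi H'\Pi\|_F^2\big]\le8\ell d/s .
$$

This bounds both $\mathbb E\|E^*H'\|_F^2$ and $\mathbb E\|H'E\|_F^2$. By Cauchy–Schwarz,

$$
\frac d2\,\mathbb E\|\Theta\|_F^2\le\frac{8\ell^2}h+4\ell\sqrt{\frac{8sd}h}.
$$

Since $hd\ge a\ell$ and $s\le\ell/2$, we get $\mathbb E\|\Theta\|_F^2\le\ell(16/a+16/\sqrt a)\le\ell/40$. Thus $\|\Theta\|_F^2\le\ell/4$ with probability at least $0.9$. From now on we condition instead on such a $U$.

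**Step 3: the conditional law of $\Gamma$.** Let $\Theta_1:\mathcal E\to\mathcal E_1$ be the $\mathcal E_1$-component of $\Theta$. Replacing each column $e$ of $\Gamma$ by $b(e)$ is a column operation in (5.1), and it makes the matrix block triangular. The determinant therefore equals

$$
\det(\Theta_1\Gamma)\,\det(J^*UJ-\theta I).
$$

In particular, $\mathcal Z:=\operatorname{Ker}\Theta_1$ has dimension $\ell$ almost surely. Write $\Gamma=G+G'$, where $G$ maps into $\mathcal E\ominus\mathcal Z$ and $G'$ maps into $\mathcal Z$. The weight (5.1) is proportional to $|\det G|^{2s}$. Hence $G'$ is standard Gaussian and independent of $G$, and $GG^*\sim\mathcal W(\ell,s)$.

Because $\|\Theta\|_F^2\le\ell/4$, we can choose two subspaces of dimension $\ell/2$ that depend only on $U$:

- $\mathcal U\subset\mathcal E\ominus\mathcal Z$, spanned by right singular vectors of $\Theta_1$ with squared singular values at most $1/2$;
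- $\mathcal Z'\subset\mathcal Z$, spanned by right singular vectors of $\Theta|_{\mathcal Z}$ with squared singular values at most $1/2$.

**Step 4: extending vectors of $\mathcal U$.** We claim that each $u\in\mathcal U$ has an extension $\tilde u\in u+\mathcal I$, linear in $u$, with

$$
\|V^*(U-\theta\Pi)\tilde u\|^2\le3h\|u\|^2,\qquad\|\tilde u\|^2\le5\|u\|^2/h .
\tag{5.5}
$$

Choose $\tilde u$ to minimize the first norm. For $f\in\mathcal E_1$ we have $b'(f)\in\operatorname{Im}V$, and so

$$
\langle V^*b'(f),V^*(U-\theta\Pi)v\rangle=\langle\Theta_1^*f,v\rangle\qquad\text{for all }v\in\mathbb C^d.
$$

The map $V^*(U-\theta\Pi)$ is injective on $\mathcal I$ because $\theta>1$. By counting dimensions, the vectors $V^*b'(f)$ form the orthogonal complement of $V^*(U-\theta\Pi)\mathcal I$. The minimal norm is therefore

$$
\sup_{0\ne f\in\mathcal E_1}\frac{|\langle\Theta_1^*f,u\rangle|}{\|b'(f)\|}.
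$$

By (5.4) and the choice of $\mathcal U$,

$$
3h\|b'(f)\|^2\ge\|f\|^2-\|\Theta_1^*f\|^2\ge\|P_{\mathcal U}\Theta_1^*f\|^2,
$$

where $P_{\mathcal U}$ projects onto $\mathcal U$. This proves the first bound in (5.5). The second follows from the first and (5.2).

**Step 5: the subspace $\mathcal T$.** By Fact 2, the compression of $(GG^*)^{-1}$ to $\mathcal U$ is the inverse of a $\mathcal W(\ell/2,s)$ matrix. By Lemma 5.3, with probability at least $0.9$ there is an $r$-dimensional subspace of vectors $z\in\mathbb C^\ell$ with

$$
Gz\in\mathcal U,\qquad\|Gz\|^2\le C(r^2/\ell)\|z\|^2 .
$$

This subspace is independent of $G'$. For large $C_1$, the standard singular value bounds for tall Gaussian matrices show that, with probability at least $0.9$, all these $z$ satisfy

$$
\|G'z\|^2\le2\ell\|z\|^2,\qquad\|P_{\mathcal Z'}G'z\|^2\ge\ell\|z\|^2/4 .
$$

Put $u=Gz$ and $v=\tilde u+b(G'z)$. Then $(I-\Pi)v=\Gamma z$, so $v=Bx$ for a vector $x$ that depends linearly on $z$.

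By (5.4) and the choice of $\mathcal Z'$, we have $\|b(G'z)\|^2\ge\ell\|z\|^2/(24h)$. By (5.5), $\|\tilde u\|^2\le Cr^2\|z\|^2/(\ell h)$. Finally, $V^*(U-\theta\Pi)b(G'z)=0$ because $G'z\in\operatorname{Ker}\Theta_1$. For large $C_1$ we conclude that

$$
\|x\|^2\ge\frac{\ell\|z\|^2}{96h},\qquad\|x_\circ\|^2\le3\ell\|z\|^2,\qquad\|Mx\|^2\le\frac{Chr^2}\ell\|z\|^2 .
$$

These vectors $x$ form the required subspace. The three events used have joint probability at least $0.7$. ∎

### 5.3. From singular vectors to regression

Any two real matrices with the same number of rows are the sampling operators of a dataset with linear kernels. The datasets below have $n_0:=2(d+\ell)\le4d$ samples.

**Proposition 5.5.** Let $\ell\ge C_1r$ be even and let $\gamma>0$. Consider an algorithm that reaches risk $(1+\varepsilon)\mathcal R_*$ with probability at least $2/3$ on every dataset with $n_0$ samples and $\|K\|\le\rho\gamma$.

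1. If $\rho\ge22/h^2$ and $\varepsilon\le r^3/(16\ell^3)$, it needs at least $c\ell/h$ input products, even if $\mathsf Z$ is known.
2. If $h=1$, $\rho\le1$ and $\varepsilon\le\rho r^3/(40a\ell^3)$, it needs at least $c\ell$ input products even if $\mathsf Z$ is known. It also needs at least $c\ell$ output products even if $\mathsf S$ is known.

*Proof.* Put $\eta=2\alpha(hr/\ell)^2$. For large $C_1$ we have $\eta\le h^2/2$.

(1) Rescaling $\mathsf S$ by $t$ and $\gamma$ by $t^2$ gives an equivalent problem, so we may assume $\gamma=h^2-\eta$. Let $\mathcal H=\mathbb C^m$ and $\mathcal G=\mathbb C^\ell$, and define

$$
\mathsf Sx=\begin{pmatrix}\sqrt\theta\,V^*(U-\Pi)Bx\\ \sqrt h\,V_0^*UBx\\ \sqrt{\theta h}\,x_\circ\end{pmatrix},\qquad
\mathsf Zg=\begin{pmatrix}0\\0\\g\end{pmatrix}.
$$

Then $\mathsf Z$ is fixed, $\operatorname{tr}L=2\ell$ and $\|K\|\le11\le22\gamma/h^2$. Given $\Gamma$, each input product can be simulated by one query to $U$ or $U^*$.

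We have $\|\mathsf T^*x\|^2=\theta h\|x_\circ\|^2$, and (5.2) gives

$$
\langle x,\mathsf C_\gamma x\rangle=\|Mx\|^2-\eta\|x\|^2+2\theta h\|x_\circ\|^2 .
$$

The Rayleigh quotient $\nu$ of the pencil $(\mathsf T\mathsf T^*,\mathsf C_\gamma)$ therefore satisfies

$$
\nu(x)-\frac12=\frac{\eta\|x\|^2-\|Mx\|^2}{2\langle x,\mathsf C_\gamma x\rangle}.
\tag{5.6}
$$

This is always at most $\eta/(2\gamma)\le2\alpha r^2/\ell^2$. On $\mathcal T$, (5.3) shows that it is at least $(\eta/2)/(4\alpha h^2)=r^2/(4\ell^2)$. So on the event of Proposition 5.4,

$$
\sigma_r^2\ge\frac12+\frac{r^2}{4\ell^2}.
$$

With probability at least $1/3$, this event holds and the algorithm succeeds. Its excess risk is then at most $2\ell\varepsilon\le r^3/(8\ell^2)$. Let $\mathcal W\supset\operatorname{Im}(\mathsf A^*)$ have real dimension $r$. By Proposition 2.1, the Ritz values on $\mathcal W$ satisfy

$$
\sum_{i\le r}\Big(\nu_i-\frac12\Big)\ge\frac{r^3}{8\ell^2}.
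\tag{5.7}
$$

Each term is at most $2\alpha r^2/\ell^2$, so at least $r/(16\alpha)$ terms are positive. By (5.6), $\|Mx\|^2\le\eta\|x\|^2$ on the span of the corresponding Ritz vectors. Thus $\mathcal W$ is an $(r/(16\alpha),\eta)$-witness.

Suppose that the algorithm makes $q$ input products, and allow $r$ more to make its answer explicit. Apply Corollary 5.2 given $\Gamma$, and average over $\Gamma$. Using $d\le2a\ell/h$ and $s\ge r$, we get

$$
\frac13\le\frac{128\,\alpha(q+2r)d\eta}{sr}\le512\,a\alpha^2\,\frac{(q+2r)h}\ell .
$$

Since $\ell/h\ge C_1r$, this gives $q\ge c\ell/h$ for large $C_1$.

(2) Now $\theta=2$ and $n_0\le4a\ell$, so the hypothesis gives $\varepsilon n_0\le\rho r\eta/20$. Define

$$
\mathsf Xx=\big(V^*(U+2\Pi)Bx,\ \sqrt2\,V_0^*UBx,\ \sqrt8\,x_\circ\big).
$$

The parallelogram law gives $\|\mathsf Xx\|^2=10\|x\|^2-\|Mx\|^2$. A product with $\mathsf X$ or $\mathsf X^*$ costs one query. We again work on the event, of probability at least $1/3$, that (5.3) holds and the algorithm succeeds. Below, $\xi_i$ denotes the Ritz values of $M^*M$ on a real $r$-dimensional subspace $\mathcal W$.

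For input products, take $\mathsf S=\sqrt{\rho\gamma/10}\,\mathsf X$, $\mathsf Z=I$ and $\mathcal W\supset\operatorname{Im}(\mathsf A^*)$. Then $\nu_i=\chi(\xi_i)$, where

$$
\chi(\xi)=\frac{\rho(10-\xi)}{10+\rho(10-\xi)},\qquad-\frac\rho{10}\le\chi'\le-\frac\rho{40}\quad\text{on }[0,10].
$$

Also $\sigma_r^2\ge\chi(\eta/2)$ and $\mathcal R_*\le n_0$. Proposition 2.1(3) gives $\frac\rho{40}\sum_i\xi_i\le\frac{\rho r\eta}{20}+\varepsilon n_0$, and so $\sum_i\xi_i\le4r\eta$.

For output products, take $\mathsf S=\sqrt{\rho\gamma}\,I$, $\mathsf Z=\mathsf X$ and $\mathcal W\supset\operatorname{Im}(\mathsf A)$. Then $\mathsf B^*\mathsf B=\frac\rho{1+\rho}(10I-M^*M)$ and $\mathcal R_*\le10n_0$. Proposition 2.1(2) gives $\sum_i\xi_i\le r\eta/2+20\varepsilon n_0/\rho\le4r\eta$.

In both cases $\mathcal W$ is an $(r/2,8\eta)$-witness. Corollary 5.2 gives $q\ge c\ell$ as before. ∎

**Theorem 5.6.** There are absolute constants $c,C_0>0$ such that the following holds for all $n,r,\gamma,\varepsilon$ and $(\mu_j)$ with $N\ge C_0r$. Every $\varepsilon$-solver makes at least $cQ$ input products in the worst case, even if it knows the outputs. It also makes at least $cN$ output products in the worst case, even if it knows the inputs.

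*Proof.* Suppose that a dataset has $n_0\le n$ samples and $\|K\|\le\mu_{n_0}$. Composing $\mathsf S$ and $\mathsf Z$ with a fixed isometry $\mathbb R^{n_0}\to\mathbb R^n$ turns it into an admissible dataset with the same risk function.

Put $\rho=\min\{1,\mu_N/\gamma\}$. The minimality of $N$ gives $\varepsilon(N-1)^3<\rho r^3$, and hence

$$
\varepsilon\le8\rho r^3/N^3 .
\tag{5.8}
$$

First let $h=1$, and let $\ell$ be the largest even integer not exceeding $N/(4a)$. Then $n_0\le N$ and $\rho\gamma\le\mu_{n_0}$. By (5.8), Proposition 5.5(2) applies and gives the bound $cN$ for both kinds of products. This proves the theorem when $Q\le3aN$.

Suppose now that $Q>3aN$. Let $\ell$ be the largest even integer not exceeding $N/6$. Then $\ell\ge N/8$, and $\varepsilon\le r^3/(16\ell^3)$ by (5.8). Put $h=16a\ell/Q\le1$, so that $n_0\le8a\ell/h=Q/2$.

Since $Q\le n$, the index $j=\lfloor Q/2\rfloor$ is allowed in (1.2). It follows that $N\sqrt{\mu_{j+1}/\gamma}\ge Q/2$, and therefore

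$$
\frac{\mu_{n_0}}\gamma\ge\Big(\frac Q{2N}\Big)^2=\Big(\frac{8a\ell}{Nh}\Big)^2\ge\frac{22}{h^2}.
$$

Proposition 5.5(1) now gives $c\ell/h=cQ/(16a)$ input products. ∎

Theorems 4.2 and 5.6 together give the table in the introduction.

**Corollary 5.7.** Let $\varepsilon\le c$ and $N_0:=\lceil r\varepsilon^{-1/3}\rceil\le n$. In each case below, the optimal number of output products is $N_0$ up to a factor $O(\Lambda)$. Up to a factor $O(\Lambda^2)$, the optimal number of input products is:

1. $\min\{n,(N_0^2/\gamma)^{1/(2+b)}\}$ for datasets with $\lambda_j(K)\le j^{-b}$, where $b\ge0$ and $\gamma\le N_0^{-b}$;
2. $\min\{n,\ r^{2/3}\varepsilon^{-2/9}\gamma^{-1/3}\}$ for datasets with $\|\phi(x_i)\|\le1$, where $\gamma\le1/(2N_0)$.

In the first case the constants may depend on $b$.

*Proof.* In (1) we have $N=N_0$, and the claim follows by minimizing over $j$ in (1.2).

In (2) we have $\operatorname{tr}K\le1$, so $\lambda_j(K)\le1/j$ and the upper bounds follow from (1). For the lower bounds, use the proof of Theorem 5.6 with $\mu_j=1/(2j)$. Choose the isometry that repeats each coordinate $\lfloor n/n_0\rfloor$ times, rescales, and pads with zeros. The hard datasets then satisfy $\|\phi(x_i)\|^2=nK_{ii}\le2n_0\mu_{n_0}=1$. ∎

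The same instance shows that the gap-free product count of [1] is optimal up to logarithmic factors.

**Corollary 5.8.** Let $\kappa\ge23$ and $\varepsilon\le c$. Consider pencils $(A_1,A_2)$ in which $A_1\succeq0$ is known, and $A_2\succ0$ has condition number at most $\kappa$. Suppose that an algorithm returns, with probability at least $2/3$, an $r$-dimensional subspace whose Ritz values sum to at least $1-\varepsilon$ times the sum of the $r$ leading eigenvalues. Then it needs $\Omega(r\sqrt{\kappa/\varepsilon})$ products with $A_2$, already in dimension $O(r\sqrt{\kappa/\varepsilon})$.

*Proof.* Use the pencil $(\mathsf T\mathsf T^*,\mathsf C_\gamma)$ from Proposition 5.5(1). Take $h^2=23/\kappa$, and let $\ell$ be the largest even integer not exceeding $r/\sqrt{8\varepsilon}$. The first matrix is fixed. The second has condition number at most $1+22/h^2\le\kappa$, and a product with it costs two queries.

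All eigenvalues of the pencil are at most $1$, so the algorithm loses at most $\varepsilon r\le r^3/(8\ell^2)$ in their sum. Hence (5.7) holds, and the rest of that proof gives $c\ell/h$ products. ∎

## 6. Conclusions

We determined the matrix–vector complexity of reduced rank operator regression, up to logarithmic factors, under any prescribed decay of the input spectrum. The problem costs as much as $N$ ridge systems solved with a shared low-rank preconditioner, where $N\asymp r\varepsilon^{-1/3}$ when $\gamma$ is small. One algorithm attains the input and output bounds simultaneously, using only isotropic Gaussian sketches and no spectral gap.

The lower bounds require $N\ge C_0r$, and we made no attempt to optimize the constants. They concern the regularized empirical risk and access through products. They do not restrict methods that read individual kernel entries, and they do not by themselves give lower bounds for the population risk. The exact logarithmic factors remain open, as does the behavior of Algorithm 3.1 in finite precision.
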